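# A SHORT PROOF OF BERAN'S LOWER BOUND FOR RISK IN ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

Beran (1980) bounded from below the limiting minimax risk of a fitted parametric distribution, the loss being a monotone function of its Hellinger distance from the law of the sample. His setting is a quadratic mean differentiable model with nonsingular information, perturbed at rate $n^{-1/2}$ in a compact set of directions. Either the estimators are $n^{1/2}$-consistent or the parametrization has a differentiable inverse. We give a short, self-contained proof under the same assumptions. Its main step is to integrate over the sample space an elementary Gaussian inequality which holds at every sample point. Neither convergence in distribution nor a minimax theorem for the normal model is used. For bounded loss, the argument also gives a lower bound over local neighborhoods of fixed size, and the same tools prove Beran's attainment theorem.

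*AMS subject classification.* Primary 62G35; secondary 62F12, 62C20.

*Key words and phrases.* Robust estimation, Hellinger loss, local asymptotic minimax bound, Gaussian Poincaré inequality.

**1. Introduction.** How close can a fitted parametric distribution come to the law of a sample which lies slightly outside the model? Theorem 1 of Beran (1980) gives a sharp asymptotic answer. His proof follows Hájek (1972) and Le Cam (1972). It expands the log-likelihood ratio, extracts a joint weak limit of the estimator and the scores, and represents this limit as a randomized estimator in a normal location model. A minimax theorem for that model, derived from the $\epsilon$-Bayes property of the observation, then gives the bound. Estimators which are not $n^{1/2}$-consistent must first be modified.

More direct proofs are known for the classical local asymptotic minimax theorem, in which loss depends on the error in the parameter. Ibragimov and Has'minskii (1981, Section II.12) average the risk under a uniform prior. Le Cam and Yang (2000, Chapter 6) work with nearly normal posteriors (see also Duchi (2021)). These Bayesian arguments are the closest to ours. They rely on local asymptotic normality and on the lemma of Anderson (1955). They also need control of the distribution of the score, in order to discard samples for which the posterior is far from normal.

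The van Trees inequality needs no such control, but the resulting proofs concern quadratic loss (Gill and Levit (1995), Gassiat and Stoltz (2024)). The spread inequality of Klaassen (1989) goes beyond quadratic loss for a one-dimensional parameter.

The proof below has the form of a van Trees argument, yet covers every monotone function of Hellinger distance in every dimension. It rests on two observations.

(i) Suppose the likelihood, as a function of the parameter, is proportional to a normal density with identity covariance. Then the cost of replacing Lebesgue measure by a prior density $\lambda$ can be bounded through $|\nabla\lambda|$, *wherever the likelihood is centered*. The distribution of the center therefore never has to be examined.

(ii) The product rule for Hellinger affinities supplies both the approximation by such a likelihood and the approximation of the loss. When the parametrization has a differentiable inverse, the second approximation is uniform over the whole parameter space, so the estimator needs no modification.

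Consequently, the proof of the lower bound uses no central limit theorem, law of large numbers, weak compactness or Markov kernel. Its tools are Taylor's formula, the Cauchy–Schwarz inequality and the basic theorems of integration.

Several ingredients are classical, and each is proved here in the form needed. Observation (i) combines the radial case of Anderson's lemma with the rotation argument of Maurey and Pisier (Pisier (1986); cf. Bobkov and Volzone (2024)). Approximation by exponential families goes back to Le Cam (1960). The least favorable contamination and its orthogonal decomposition are taken from Beran (1980). The contribution of this paper is the pointwise inequality of Proposition 1 as a route to the minimax bound, which we have not found in earlier work, together with the reduction (ii).

**2. The main results.** We use Beran's framework. For a finite measure $F$ and $f\in L_2(F)$, write $f\sqrt F$ for $f(dF)^{1/2}$. These objects form a Hilbert space under

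$$\langle f\sqrt F,\,g\sqrt G\rangle=\int fg\,(dF/d\mu)^{1/2}(dG/d\mu)^{1/2}\,d\mu,$$

where $\mu$ is any finite measure dominating $F$ and $G$. Thus $\|\sqrt F-\sqrt G\|$ is the Hellinger distance. The $n$-fold product of $F$ is $F^n$, and $\phi_k$ is the standard normal density on $R^k$.

Let $\{P_\vartheta:\vartheta\in\Theta\}$ be probabilities on $(\mathscr X,\mathscr A)$, with $\Theta$ open in $R^k$. An estimator is a measurable map $T_n:\mathscr X^n\to\Theta$. Its risk under independent sampling from $Q$ is

$$R_n(T_n,Q)=E_{Q^n}\,w\big(\|\sqrt{P_{T_n}^n}-\sqrt{Q^n}\|^2\big).\tag{2.1}$$

*Assumption* 1. Each $\theta\in\Theta$ admits a vector $\eta_\theta$ of $k$ functions in $L_2(P_\theta)$ for which

$$\|\sqrt{P_\vartheta}-\sqrt{P_\theta}-(\vartheta-\theta)'\eta_\theta\sqrt{P_\theta}\|=o(|\vartheta-\theta|)\quad\text{as }\vartheta\to\theta,\tag{2.2}$$

and $I(\theta)=4\int\eta_\theta\eta_\theta'\,dP_\theta$ is invertible.

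From now on $\theta$ is fixed, and $P,\eta,I$ stand for $P_\theta,\eta_\theta,I(\theta)$. For $f\in L_2(P)$, put $\|f\|=\|f\sqrt P\|$. Since every $\sqrt{P_\vartheta}$ has norm one, (2.2) forces $\int\eta\,dP=0$.

*Assumption* 2. $B$ is a nonempty compact set of mean zero functions in $L_2(P)$. The probabilities $Q_n(h,\xi)$, indexed by $(h,\xi)\in R^k\times B$, satisfy

$$n^{1/2}\big(\sqrt{Q_n(h_n,\xi_n)}-\sqrt{P_{\theta+n^{-1/2}h_n}}\big)\to\xi\sqrt P\tag{2.3}$$

whenever $(h_n,\xi_n)\to(h,\xi)$ in $R^k\times B$.

*Assumption* 3. The function $w:[0,2]\to[0,\infty]$ is nondecreasing and vanishes at zero, and $K_0(\beta)$ is finite for all $\beta\ge0$, where

$$D_\beta(u)=2-2\exp(-|u|^2/8-\beta^2/2),\qquad K_0(\beta)=\int w(D_\beta(u))\,\phi_k(u)\,du.\tag{2.4}$$

*Assumption* 4. The sequence $n^{1/2}(T_n-\theta)$ is bounded in $P^n$-probability.

This restriction on the estimators can be exchanged for one on the model.

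*Assumption* 1′. The map $\vartheta\mapsto P_\vartheta$ is injective. At each $\theta$ it satisfies (2.2), and there is a vector $\sigma_\theta$ of $k$ functions in $L_2(P_\theta)$ such that

$$\vartheta-\theta=\langle\sigma_\theta\sqrt{P_\theta},\,\sqrt{P_\vartheta}-\sqrt{P_\theta}\rangle+o(\|\sqrt{P_\vartheta}-\sqrt{P_\theta}\|)\tag{2.5}$$

componentwise, as $\|\sqrt{P_\vartheta}-\sqrt{P_\theta}\|\to0$.

By the Cauchy–Schwarz inequality, (2.5) yields a constant $\kappa>0$ with

$$\|\sqrt{P_\vartheta}-\sqrt P\|\ge\kappa\min(1,|\vartheta-\theta|)\quad\text{for all }\vartheta\in\Theta.\tag{2.6}$$

Together with (2.2), this rules out $v'\eta=0$ for $v\neq0$. Hence Assumption 1′ implies Assumption 1.

Put

$$d(\xi)=4I^{-1}\int\xi\eta\,dP,\qquad b=\max_{\xi\in B}\|\xi-\eta'd(\xi)\|,\tag{2.7}$$

so that $\eta'd(\xi)$ is the projection of $\xi$ on the span of the components of $\eta$. With $S(c)=\{h:h'Ih\le c\}$, denote the maximum risk by

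$$M_n(T_n,c)=\sup_{(h,\xi)\in S(c)\times B}R_n(T_n,Q_n(h,\xi)).$$

THEOREM 1. *Let Assumptions 2 and 3 hold. Suppose either that Assumption 1 holds and $\mathscr T$ consists of the estimator sequences satisfying Assumption 4, or that Assumption 1′ holds and $\mathscr T$ consists of all estimator sequences. Then*

$$\lim_{c\to\infty}\ \inf_{\{T_n\}\in\mathscr T}\ \liminf_{n\to\infty}M_n(T_n,c)\ge K_0(b).\tag{2.8}$$

*If in addition $w\le m<\infty$, then for every $c>0$ and every $\{T_n\}\in\mathscr T$,*

$$\liminf_{n\to\infty}M_n(T_n,c)\ge K_0(b)-km\,c^{-1/2}.\tag{2.9}$$

Beran writes the bound as

$$\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{T_n}M_n(T_n,c)\ge K_0(b).\tag{2.10}$$

This follows from (2.8) on choosing, for each $c$ and $n$, an estimator within $1/n$ of the infimum. Under Assumption 1′ the infimum is unrestricted. Under Assumptions 1 to 4 it is taken over classes of estimators for which the chosen sequence obeys Assumption 4, just as in Beran's proof. The example below shows that this restriction cannot be omitted.

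The companion result of Beran (1980) says that the constant is sharp for bounded loss.

THEOREM 2. *Let Assumptions 1, 2 and 3 hold with $w$ bounded. If, under $P^n$,*

$$n^{1/2}(T_n-\theta)=2I^{-1}n^{-1/2}\textstyle\sum_{i=1}^n\eta(x_i)+o_p(1),\tag{2.11}$$

*then $M_n(T_n,c)\to K_0(b)$ for every $c>0$.*

*Example.* Write $N(u,v)$ for the bivariate normal law with mean $(u,v)$ and identity covariance. Let $\Theta=\bigcup_{j\ge0}(3j-1,3j+1)$. For $|u|<1$, set $P_u=N(u,0)$ and $P_{3j+u}=N(u,2j^{-1/2})$, $j\ge1$. Take $\theta=0$ and $w(z)=z$. Let $B=\{\xi\}$, where $\xi$ is the second coordinate function, and let $Q_n(h,\xi)=N(n^{-1/2}h,2n^{-1/2})$. Assumptions 1 to 3 hold with $b=1$. Nevertheless, some estimator sequence has $M_n(T_n,c)\to K_0(0)<K_0(1)$ for every $c$.

**3. Ancillary results.** The first proposition is the source of the lower bound. The other two put the likelihood and the loss into the form it requires.

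PROPOSITION 1. *Let $\ell:R^k\to[0,m]$ be a bounded nondecreasing function of the Euclidean norm, and put $K=\int\ell\phi_k$. Let $\lambda\ge0$ be continuously differentiable with compact support. Then, for all $y,z\in R^k$,*

$$\int\ell(y-t)\,\lambda(t)\,\phi_k(t-z)\,dt\ \ge\ \int\big[K\lambda(t)-m|\nabla\lambda(t)|\big]\,\phi_k(t-z)\,dt.\tag{3.1}$$

PROOF. Let $U,V$ be independent standard normal vectors and let $v=y-z$. Since $\ell$ increases and $\phi_k$ decreases with the norm,

$$[\ell(v-u)-\ell(u)]\,[\phi_k(u)-\phi_k(v-u)]\ge0.$$

Integration in $u$ gives $2E\ell(v-U)-2K\ge0$. By independence,

$$\begin{aligned}K\,E\lambda(z+V)&\le E[\ell(v-U)\lambda(z+V)]\\&\le E[\ell(v-U)\lambda(z+U)]+m\,E[\lambda(z+V)-\lambda(z+U)]^+.\end{aligned}\tag{3.2}$$

Join $U$ to $V$ by the path $U_\alpha=U\cos\alpha+V\sin\alpha$, $0\le\alpha\le\pi/2$. The position $U_\alpha$ and the velocity $V_\alpha=-U\sin\alpha+V\cos\alpha$ are again independent and standard normal. Hence

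$$E[\lambda(z+V)-\lambda(z+U)]^+\le\int_0^{\pi/2}E[V_\alpha'\nabla\lambda(z+U_\alpha)]^+\,d\alpha=\frac{\pi/2}{\sqrt{2\pi}}\,E|\nabla\lambda(z+U)|.$$

The constant is less than one, so (3.2) gives (3.1). ∎

For the rest of the section, let Assumptions 1 and 2 hold and fix $\xi\in B$. Put

$$e=I^{-1/2}\eta,\qquad\tau=\xi-\eta'd(\xi),\qquad\beta=\|\tau\|,$$

and, for $t\in R^k$,

$$g_t=t'e+\tau,\qquad Q_{n,t}=Q_n(I^{-1/2}t-d(\xi),\,\xi).$$

The components of $2e$ are orthonormal and orthogonal to $\tau$, so

$$\|g_t\|^2=|t|^2/4+\beta^2.\tag{3.3}$$

Adding (2.2) and (2.3) gives

$$n^{1/2}(\sqrt{Q_{n,t}}-\sqrt P)\to g_t\sqrt P.\tag{3.4}$$

The same limit results when $t$ on the left is replaced by any $t_n\to t$. Thus (3.4) holds uniformly on each closed ball $\Gamma\subset R^k$.

One fact carries us from single observations to samples. If the measures $F_n,G_n$ have total masses $1+o(1/n)$, then

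$$n\|\sqrt{F_n}-\sqrt{G_n}\|^2\to\delta\in[0,\infty]\quad\text{implies}\quad\|\sqrt{F_n^n}-\sqrt{G_n^n}\|^2\to2-2\exp(-\delta/2).\tag{3.5}$$

Indeed, the masses of the product measures tend to one, and $\langle\sqrt{F_n^n},\sqrt{G_n^n}\rangle$ is the $n$th power of the nonnegative number

$$\langle\sqrt{F_n},\sqrt{G_n}\rangle=1-\tfrac12\|\sqrt{F_n}-\sqrt{G_n}\|^2+o(1/n).$$

PROPOSITION 2. *Under Assumptions 1 and 2, there are statistics $Z_n\in R^k$ and $W_n>0$, not depending on $t$, such that $p_{n,t}=W_n\,\phi_k(t-Z_n)$ satisfies*

$$\int\psi\,dQ_{n,t}^n=\int\psi\,p_{n,t}\,dP^n+o(1)\tag{3.6}$$

*uniformly over measurable $\psi:\mathscr X^n\to[0,1]$ and over $t$ in any closed ball $\Gamma$. Moreover, $P^n(A_n)\to0$ implies $\sup_{t\in\Gamma}Q_{n,t}^n(A_n)\to0$.*

PROOF. All estimates are uniform in $t\in\Gamma$. Clip $\tau$ and each component of $e$ at $\pm n^{1/4}$, and subtract the $P$-means, obtaining $\tau_n$ and $e_n$. Then $g_{n,t}=t'e_n+\tau_n$ has mean zero, has supremum norm $O(n^{1/4})$, and tends to $g_t$ in $L_2(P)$. Define

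$$f_{n,t}=\exp\big(n^{-1/2}g_{n,t}-n^{-1}\|g_t\|^2\big),\qquad p_{n,t}=\prod_{i=1}^nf_{n,t}^2(x_i).$$

By (3.3), $p_{n,t}$ has the stated form, with

$$Z_n=2n^{-1/2}\textstyle\sum_ie_n(x_i),\qquad W_n=\exp\big(2n^{-1/2}\sum_i\tau_n(x_i)-2\beta^2\big)\big/\phi_k(Z_n).$$

The exponent in $f_{n,t}$ tends to zero in supremum norm. Taylor's formula therefore gives $n^{1/2}(f_{n,t}-1)\to g_t$ in $L_2(P)$, and

$$\int f_{n,t}^j\,dP=1+(j^2/2-j)\|g_t\|^2/n+o(1/n),\qquad j=2,4.\tag{3.7}$$

So the measure $f_{n,t}^2\,dP$ has mass $1+o(1/n)$ and, by (3.4), lies at Hellinger distance $o(n^{-1/2})$ from $Q_{n,t}$. By (3.5), the Hellinger distance between their $n$-fold products tends to zero. This proves (3.6), because

$$\Big|\int\psi\,dF-\int\psi\,dG\Big|\le\|\sqrt F-\sqrt G\|\,\|\sqrt F+\sqrt G\|.$$

Finally, (3.7) with $j=4$ shows that $\int p_{n,t}^2\,dP^n$ is bounded. Thus $\int_{A_n}p_{n,t}\,dP^n=O(P^n(A_n)^{1/2})$, and the last assertion follows from (3.6). ∎

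For $\vartheta\in\Theta$, put

$$y_n(\vartheta)=n^{1/2}I^{1/2}(\vartheta-\theta),\qquad H_n(\vartheta,t)=\|\sqrt{P_\vartheta^n}-\sqrt{Q_{n,t}^n}\|^2.$$

PROPOSITION 3. *Under Assumptions 1 and 2, for each closed ball $\Gamma$ there are constants $L_n\to\infty$ such that*

$$\sup\big\{|H_n(\vartheta,t)-D_\beta(y_n(\vartheta)-t)|:\ t\in\Gamma,\ \vartheta\in\Theta,\ |y_n(\vartheta)|\le L_n\big\}\to0.\tag{3.8}$$

*Under Assumptions 1′ and 2, one may take $L_n=\infty$.*

PROOF. Suppose that $t_n\to t$ and $y_n(\vartheta_n)\to y$ along a subsequence. By (2.2) and (3.4),

$$n^{1/2}(\sqrt{Q_{n,t_n}}-\sqrt{P_{\vartheta_n}})\to g_{t-y}\sqrt P.$$

Hence $H_n(\vartheta_n,t_n)\to D_\beta(y-t)$, by (3.3) and (3.5). Compactness now gives (3.8) with any finite constant in place of $L_n$, and therefore also with $L_n\to\infty$ slowly enough.

Under Assumption 1′ it remains to treat subsequences with $t_n\in\Gamma$ and $|y_n(\vartheta_n)|\to\infty$. There (2.6) and (3.4) give $n\|\sqrt{Q_{n,t_n}}-\sqrt{P_{\vartheta_n}}\|^2\to\infty$. By (3.5), both terms of the difference in (3.8) tend to 2. ∎

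**4. Proofs of the main results.** Throughout this section, $Y_n=y_n(T_n)$.

PROOF OF THEOREM 1. Apply Section 3 to a $\xi$ attaining the maximum in (2.7), so that $\beta=b$. Fix $c>0$ and $\{T_n\}\in\mathscr T$. Let $\Gamma$ be the closed ball with center $a=I^{1/2}d(\xi)$ and radius $c^{1/2}$. For $t\in\Gamma$ we have $I^{-1/2}t-d(\xi)\in S(c)$, and hence $M_n(T_n,c)\ge R_n(T_n,Q_{n,t})$. Given $0<m<\infty$ and $\epsilon>0$, put

$$\ell(u)=m\wedge w\big((D_b(u)-\epsilon)^+\big),\qquad K=\int\ell\phi_k.$$

By Proposition 3, for large $n$ the inequality $w(H_n(T_n,t))\ge\ell(Y_n-t)$ holds for all $t\in\Gamma$ outside the event $A_n=\{|Y_n|>L_n\}$. This event is empty under Assumption 1′, and $P^n(A_n)\to0$ under Assumption 4. In either case, Proposition 2 gives, uniformly in $t\in\Gamma$,

$$M_n(T_n,c)\ge\int\ell(Y_n-t)\,p_{n,t}\,dP^n-o(1),\qquad\int p_{n,t}\,dP^n\to1.\tag{4.1}$$

Choose a continuously differentiable probability density $\lambda_1$ supported in the closed unit ball, and put $J=\int|\nabla\lambda_1|$. Average the inequality in (4.1) against the density $\lambda(t)=c^{-k/2}\lambda_1(c^{-1/2}(t-a))$, which is supported in $\Gamma$. Since $p_{n,t}=W_n\phi_k(t-Z_n)$, Proposition 1 applies at every sample point, with $y=Y_n$ and $z=Z_n$. By Fubini's theorem,

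$$\begin{aligned}M_n(T_n,c)+o(1)&\ge\iint\ell(Y_n-t)\,\lambda(t)\,p_{n,t}\,dt\,dP^n\\&\ge\int\big[K\lambda(t)-m|\nabla\lambda(t)|\big]\Big(\int p_{n,t}\,dP^n\Big)dt\ \longrightarrow\ K-mJc^{-1/2}.\end{aligned}$$

Now let $\epsilon\downarrow0$. The function $m\wedge w$ has at most countably many jumps, and each level set of $D_b$ is Lebesgue null. So $\ell$ increases almost everywhere to $m\wedge w(D_b)$, and

$$\liminf_{n\to\infty}M_n(T_n,c)\ge\int[m\wedge w(D_b(u))]\,\phi_k(u)\,du-mJc^{-1/2}.\tag{4.2}$$

The right side does not depend on $\{T_n\}$. Taking the infimum over $\mathscr T$, then letting $c\to\infty$ and $m\to\infty$ in that order, proves (2.8).

For (2.9), take $\lambda_1(t)=\rho(|t|)$, with $\rho$ nonincreasing and constant on $[0,1-\delta]$. If $v_k$ is the volume of the unit ball, polar coordinates give $J\le kv_k\rho(0)\le k(1-\delta)^{-k}$. Let $\delta\downarrow0$ in (4.2). ∎

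PROOF OF THEOREM 2. It is enough to show that, whenever $(h_n,\xi_n)\to(h,\xi)$ in $S(c)\times B$ along a subsequence,

$$R_n(T_n,Q_n(h_n,\xi_n))\to K_0(\beta),\qquad\beta=\|\xi-\eta'd(\xi)\|.\tag{4.3}$$

For $S(c)\times B$ is compact, $K_0$ is nondecreasing, and the maximum of $\beta$ over $B$ is $b$.

Apply Section 3 to this $\xi$, with $t=I^{1/2}(h+d(\xi))$. By (2.2), (2.3) and (3.5), the Hellinger distance between $Q_n^n(h_n,\xi_n)$ and $Q_{n,t}^n$ tends to zero. The argument of $w$ in (2.1) therefore has the same limit law as $H_n(T_n,t)$ has under $Q_{n,t}^n$.

Since $e_n-e$ has mean zero and tends to zero in $L_2(P)$, (2.11) shows that $Y_n-Z_n\to0$ and that $Y_n$ is bounded, both in $P^n$-probability. Propositions 2 and 3 then give $H_n(T_n,t)-D_\beta(Z_n-t)\to0$ in $Q_{n,t}^n$-probability. For every $s\in R^k$, the form of $p_{n,t}$ gives

$$\int\exp[s'(Z_n-t)]\,p_{n,t}\,dP^n=\exp(|s|^2/2)\int p_{n,t+s}\,dP^n\to\exp(|s|^2/2).$$

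Laws whose moment generating functions converge everywhere to that of a standard normal vector $U$ converge weakly to the law of $U$ (Curtiss (1942), applied to linear combinations). With (3.6), it follows that $H_n(T_n,t)$ converges in distribution to $D_\beta(U)$ under $Q_{n,t}^n$. This limit has no atoms, and $w$ is bounded and monotone. Hence (4.3) holds. ∎

PROOF FOR THE EXAMPLE. The normal location family is differentiable in quadratic mean. This gives Assumptions 1 and 2, with $\eta$ equal to half the first coordinate, $I=1$, $d(\xi)=0$ and $b=1$. Let $\bar u_n$ be the mean of the first coordinates of the sample, clipped at $\pm1/2$, and put $T_n=3n+\bar u_n$. Then $P_{T_n}=N(\bar u_n,2n^{-1/2})$, and the loss under $Q_n(h,\xi)$ equals $D_0(n^{1/2}\bar u_n-h)$. The variable $n^{1/2}\bar u_n-h$ agrees with a standard normal variable unless clipping occurs. The probability of clipping tends to zero uniformly over $h\in S(c)$, so $M_n(T_n,c)\to K_0(0)$. ∎
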